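# Sum-of-Squares Clustering with a Fixed Set of Sizes and a Free Number of Clusters: a Trichotomy in Fixed Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum sum-of-squares clustering when the size of each cluster must lie in a fixed set $M$ of positive integers. With the number of clusters left free, we classify the problem for every $M$ and every fixed dimension $d\ge3$. If $\min M\le 2$, it is solvable in polynomial time. If $\min M\ge3$, it is strongly NP-hard, already in the plane, and its approximability is decided by the greatest common divisor of $M$: there is a polynomial-time approximation scheme if $\gcd M=1$, while the problem is APX-hard otherwise. For finite $M$ with $\gcd M=1$, the scheme also handles a prescribed number $k$ of clusters, provided it may return $(1\pm\varepsilon)k$ of them. If $d\ge 3$ and $\max M\ge3$, this deviation cannot be reduced to $k^{1-\eta}$ for any $\eta>0$, unless P = NP.

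**Keywords:** cluster size constraints; $k$-Means; microaggregation; local search; hardness of approximation

## 1 Introduction

The $k$-Means problem asks for a partition of $n$ points of $\mathbb R^d$ into $k$ clusters that minimizes the sum of the squared distances from each point to the centroid of its cluster. It is NP-hard in the plane [18], but in every fixed dimension local search gives a polynomial-time approximation scheme (PTAS) [4,11].

Many applications also restrict the cluster sizes. Balanced clustering requires equal sizes, and in unbounded dimension it is NP-hard for clusters of three points [21]. Capacitated clustering imposes upper bounds; for low dimension see [3] and the recent constant-factor algorithms with $(1+\varepsilon)k$ centres in [2]. Microaggregation, used to anonymize statistical data, imposes a lower bound on the sizes and leaves the number of clusters free. It is NP-hard for every lower bound of at least 3 [19,23].

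Goldwurm, Lin and Saccà [12] studied a common generalization, called *relaxed size constrained clustering*, where all sizes must belong to a set $M$ and $k$ is given. They solved it on the line by dynamic programming and proved that in the plane it is strongly NP-hard for $M=\{2,3\}$ (see also [13]). They noted that $M=\{2\}$ and $M=\{1,2\}$ are matching problems, and asked which sets $M$ are hard.

Here we ask how both exact and approximate solvability depend on $M$. When $k$ is prescribed exactly, the choice $k=n/\max M$ forces all clusters to have the largest size, which hides the rest of $M$. We therefore start from a free number of clusters, as in microaggregation. For every fixed $M$, finite or infinite, and every fixed $d\ge3$, exactly one of the following cases occurs.

- If $\min M\le2$, the problem is solvable in polynomial time.
- If $\min M\ge3$ and $\gcd M=1$, it is strongly NP-hard and has a PTAS.
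- If $\min M\ge3$ and $\gcd M\ge2$, it is APX-hard.

The sets $\{2,7\}$, $\{6,10,15\}$ and $\{4,6\}$ illustrate the three cases. The divisor matters for a simple reason. If $\gcd M=1$, every large enough group of points can be clustered on its own, so a misplaced point is absorbed locally. Otherwise the number of points is conserved modulo $\gcd M$, and a densely sampled curve carries a residue over any distance at almost no cost.

We also obtain results for finite $M$ and prescribed $k$. The planar problem is strongly NP-hard whenever $\max M\ge3$, which answers the question of [12]. For the same sets the problem is APX-hard in $\mathbb R^3$, even if $k\pm k^{1-\eta}$ clusters are accepted. On the other hand, if $\gcd M=1$, accepting $(1\pm\varepsilon)k$ clusters restores an approximation scheme in every fixed dimension.

Several ingredients come from earlier work. The condition $\min M\le2$ also governs the partition of an unweighted graph into cliques [14]. Our exact algorithm is a reduction to weighted general factors [5,8,16]; its special case $M=\{2,3\}$ can also be derived from simplex matching [1]. Analysing local search through separators follows [4,11]. We use a packing property similar to that of optimal Euclidean tours [6], a standard cube separator [22], and a form of Dvořák's fragility theorem [9]. Dense wires were used in [7] to prove that the TSP with squared distances is APX-hard in $\mathbb R^3$.

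## 2 Problem definition

We write $\|\cdot\|$ for the Euclidean norm. A *clustering* of a finite set $X\subset\mathbb Q^d$ is a partition of $X$ into non-empty *clusters*. The centroid of a cluster $A$ is denoted by $C_A$, and its *weight* is

$$W(A)=\sum_{a\in A}\|a-C_A\|^2=\min_{c\in\mathbb R^d}\sum_{a\in A}\|a-c\|^2=\frac1{|A|}\sum_{\{a,b\}\subseteq A}\|a-b\|^2. \tag{1}$$

The weight of a family of clusters is the sum of their weights. By (1), splitting a cluster never increases the weight, and

$$\tfrac12\operatorname{diam}(A)^2\le W(A)\le|A|\operatorname{diam}(A)^2. \tag{2}$$

For a fixed partition of $n$ points, $\sqrt W$ is the norm of an orthogonal projection of the vector of all coordinates. Hence, if each point is moved by at most $\xi$, the new weight $W'$ satisfies

$$|\sqrt{W'}-\sqrt W|\le\xi\sqrt n. \tag{3}$$

Fix a non-empty set $M$ of positive integers. An *$M$-clustering* is a clustering whose sizes all lie in $M$. The first problem below is that of [12].

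**$M$-RSC-$d$ Problem** (prescribed number of clusters). Given a set $X\subset\mathbb Q^d$ of $n$ points and an integer $k$, find an $M$-clustering of $X$ with $k$ clusters and minimum weight. This weight is denoted by $\mathrm{OPT}_k$.

**$M$-FSC-$d$ Problem** (free number of clusters). Given $X\subset\mathbb Q^d$, find an $M$-clustering of $X$ of minimum weight.

Feasibility depends only on $n$ and $k$ and is easy to test, so we assume it. A problem is *APX-hard* if, for some $\gamma>0$, it is NP-hard to approximate within a factor $1+\gamma$.

Let $m=\min M$ and $g=\gcd M$, and let $\langle M\rangle$ be the set of all finite sums of elements of $M$, including 0. It is well known that $\langle M\rangle$ contains all large multiples of $g$ and is generated by a finite subset $M_0\subseteq M$, which has the same minimum and the same divisor. Every $M$-clustering can be split into an $M_0$-clustering, so $M$-FSC-$d$ and $M_0$-FSC-$d$ are equivalent. From now on we assume that $M$ is finite and put $h=\max M$.

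## 3 General factors for sets containing 1 or 2

A set of integers has *short gaps* if it does not omit two consecutive integers between its minimum and its maximum. We use the following result of Dudycz and Paluch [8] (see also Kobayashi [16]), which extends a theorem of Cornuéjols [5] on the general factors introduced by Lovász [17]. Suppose we are given a graph with rational edge weights and, for every vertex $v$, a set $D_v$ of integers with short gaps. Then one can find in polynomial time a minimum-weight set of edges in which every $v$ has degree in $D_v$.

**Theorem 1.** *For every fixed $M$ with $\min M\le2$, $M$-FSC-$d$ is solvable in polynomial time, even if $d$ is part of the input.*

*Proof.* If $1\in M$, singletons are optimal. Let $2\in M$, and let $\Gamma$ be the set of centroids of all subsets of $X$ with size in $M$, so that $|\Gamma|=O(n^h)$. Join each $x\in X$ to each $c\in\Gamma$ by an edge of weight $\|x-c\|^2$, treating $X$ and $\Gamma$ as disjoint vertex sets. Put

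$$D_x=\{1\},\qquad D_c=\langle M\rangle\cap[0,n].$$

These sets have short gaps because $\langle M\rangle$ contains all non-negative even numbers.

An $M$-clustering gives a feasible edge set of the same weight: join each point to its centroid. Conversely, in a feasible edge set the neighbours of each $c$ can be split into clusters with sizes in $M$. By (1), the resulting clustering is no heavier than the edge set. □

Thus the hardness of $\{2,3\}$-RSC-2 proved in [12] depends on the number of clusters being prescribed.

## 4 Local search for coprime sizes

In this section $g=1$ and $d$ is fixed. We may assume $d\ge2$ and $h\ge2$. Constants hidden in $O(\cdot)$ depend on $M$ and $d$ only.

Given $0<\varepsilon\le1$, call an $M$-clustering *admissible* if it has between $(1-\varepsilon)k$ and $(1+\varepsilon)k$ clusters. The algorithm depends on a constant $b\ge2$.

```
begin
  𝒜 := any M-clustering of X with k clusters
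  while the union of at most b clusters of 𝒜 can be reclustered
        so that 𝒜 stays admissible and its weight decreases
    do apply such a change
  output 𝒜
end
```

Let $\mathcal A$ be the output and let $\mathcal O$ be an optimal $M$-clustering with $k$ clusters. Both are *stable*: exchanging two points of different clusters does not decrease the weight.

**Lemma 2.** *In a stable $M$-clustering, only $O(1)$ clusters of diameter at least $\ell$ have a point in a given ball of radius $\ell$.*

*Proof.* Take the unit ball centred at the origin, and call the clusters in question *long*. Exchanging $x\in A$ with $y\in B\ne A$ changes the weight by

$$2(x-y)\cdot(C_A-C_B)-\Big(\frac1{|A|}+\frac1{|B|}\Big)\|x-y\|^2 .$$

Stability therefore gives

$$(x-y)\cdot(C_A-C_B)\ge\|x-y\|^2/h. \tag{4}$$

We can choose $x$ with $\|x-y\|\ge\operatorname{diam}(A)/2$, and so $\|C_A-C_B\|\ge\operatorname{diam}(A)/(2h)$. If $A$ is long, then $\|C_A\|\le1+\operatorname{diam}(A)\le2\operatorname{diam}(A)$, whence

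$$\|C_A-C_B\|\ge\max\{1,\|C_A\|\}/(4h).$$

By comparing volumes, $O(1)$ long clusters have a centroid of norm at most 5. Likewise, for each $R>5$, $O(1)$ of them have a centroid of norm in $[R,4R]$.

Cover $\mathbb R^d$ by $O(1)$ cones, each of angular diameter at most $\pi/3$. It suffices to show that, within one cone, the norms greater than 5 of the centroids of long clusters differ by a factor less than 4. Suppose instead that $C_A$ and $C_B$ lie in one cone, with $\|C_B\|>5$ and $\|C_A\|\ge4\|C_B\|$. Pick $x\in A$ with $\|x\|\le1$ and average (4) over $y\in B$. We obtain

$$0\le(x-C_B)\cdot(C_A-C_B)\le\tfrac54\|C_A\|-\tfrac12\|C_A\|\|C_B\|+\tfrac14\|C_A\|\|C_B\|<0,$$

a contradiction. □

Let $G$ be the bipartite graph whose sides are $\mathcal A$ and $\mathcal O$, two clusters being adjacent when they intersect. Its degrees are at most $h$. We denote its vertex set by $V$.

**Lemma 3.** *For every $\eta>0$ there is $t=t(\eta,M,d)$ with the following property. From any $V'\subseteq V$ one can delete at most $\eta|V'|$ vertices so that the rest of $V'$ induces components with at most $t$ vertices.*

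*Proof.* Let $N=|V'|$ be so large that $q=\lceil N/(2\cdot3^d)\rceil\ge3$. Mark one point in each cluster of $V'$; no point gets more than two marks. Take a smallest axis-parallel cube containing at least $q$ marks, and normalize it to $[-1,1]^d$. The cube $[-2,2]^d$ is covered by $3^d$ cubes of side less than 2, so it contains at most $3^d(q-1)<N/2$ marks.

Choose $\tau$ uniformly in $[1,2]$, and delete the clusters having points both inside and outside $[-\tau,\tau]^d$. Only clusters meeting $[-2,2]^d$ can be deleted, each with probability at most its diameter. By Lemma 2, for $\ell\le1$ there are $O(\ell^{-d})$ such clusters of diameter at least $\ell$. The expected number of deletions is thus at most

$$\int_0^1\min\{N,O(\ell^{-d})\}\,d\ell=O(N^{1-1/d}).$$

Fix $\tau$ satisfying this bound. Fewer than $N/2$ clusters remain inside the cube, at most $N-q$ remain outside, and no edge joins the two groups.

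Repeat on both groups until they have at most $t$ vertices. A split of $N$ vertices charges $O(N^{-1/d})$ deletions to each of them. Since sizes decrease geometrically, each vertex is charged $O(t^{-1/d})$ in total, which is at most $\eta$ for large $t$. □

We need a weighted version, of the kind proved in [9].

**Lemma 4.** *For every $\eta>0$ there is $t=t(\eta,M,d)$ such that, for any positive weights $w$ on $V$, some $S\subseteq V$ has $w(S)\le\eta\,w(V)$ and all components of $G-S$ have at most $t$ vertices.*

*Proof.* Put $w'(v)=\sum_{u\in V}w(u)(2h)^{-\operatorname{dist}(u,v)}$, with distances taken in $G$. Then $w\le w'$ and $w'(V)\le2w(V)$. Moreover, the *levels* $\lfloor\log_{2h}w'(v)\rfloor$ of adjacent vertices differ by at most 1.

Let $L=\lceil4/\eta\rceil$, and delete the residue class of levels modulo $L$ that has the least $w'$-weight. In each remaining component the values of $w'$ differ by a factor at most $(2h)^L$. Apply Lemma 3 to each component with parameter $\eta(2h)^{-L}/4$. Each of the two steps deletes $w'$-weight at most $\eta\,w'(V)/4$. □

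The next lemma is the only place where $g=1$ is used.

**Lemma 5.** *There is $t=t(\varepsilon,M,d)$ such that $\mathcal A$ can be partitioned into parts $\mathcal A_i$ of at most $t$ clusters, with an $M$-clustering $\mathcal B_i$ of the points of each $\mathcal A_i$, so that $\mathcal B=\bigcup_i\mathcal B_i$ is admissible and*

$$W(\mathcal B)\le W(\mathcal O)+\frac\varepsilon3\big(W(\mathcal A)+W(\mathcal O)\big).$$

*Proof.* Put $W_0=W(\mathcal A)+W(\mathcal O)$. If $W_0=0$, take $\mathcal B=\mathcal A$. Otherwise choose $\nu\ge1$ such that $\langle M\rangle$ contains all integers from $\nu$ on, and set

$$s=(h+1)\nu,\qquad r=(h+1)s,\qquad c=2hr^2,\qquad\delta=\varepsilon/(3c).$$

Give each cluster $v\in V$ the value $1/n+W(v)/W_0$; these values sum to at most 3. Let $w(v)$ be the total value within distance $r$ of $v$, so that $w(V)\le3h^{r+1}$. Lemma 4 yields $t$ and a set $S$ with $w(S)\le\delta$. The set $S^+$ of vertices within distance $r$ of $S$ then has total value at most $\delta$. Hence

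$$|S^+|\le\delta n,\qquad W(S^+)\le\delta W_0. \tag{5}$$

A cluster of $\mathcal A$ is left unchanged, as a part on its own, if it lies in $S$ or in a component of $G-S$ that has fewer than $s$ vertices and a neighbour in $S$. All these clusters belong to $S^+$.

For every other component $Q$ of $G-S$, the clusters of $\mathcal A$ in $Q$ form one part. Let $X_Q$ be their union. To recluster it, we divide $Q$ into connected *blocks*. If $|Q|<s$, then $Q$ is a single block. Otherwise, root a spanning tree of $Q$ and repeatedly cut off a lowest subtree with at least $s$ vertices, attaching the final remainder to the last subtree. These blocks have between $s$ and $r$ vertices.

Assign each $x\in X_Q$ to the block of its $\mathcal O$-cluster if that cluster is in $Q$, and to the block of its $\mathcal A$-cluster otherwise. There are two kinds of block.

a) *The block has no neighbour in $S$.* Then all neighbours of its vertices lie in $Q$. The block receives exactly the points of its $\mathcal O$-clusters, and we put these clusters into $\mathcal B$.

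b) *The block $K$ has a neighbour in $S$.* Then $K\subseteq S^+$ and $|K|\ge s$. Since $K$ is connected, it contains at least $s/(h+1)=\nu$ clusters of $\mathcal O$, each having a point in $X_Q$. So $K$ receives at least $\nu$ points, and we put an arbitrary $M$-clustering of them into $\mathcal B$. There are at most $hr$ such points. By connectivity and (2), their diameter is at most $\sum_{v\in K}\operatorname{diam}(v)\le\sqrt{2rW(K)}$. The new clusters therefore weigh at most $c\,W(K)$.

Altogether $W(\mathcal B)\le W(\mathcal O)+c\,W(S^+)$, and (5) gives the stated inequality. Finally, $\mathcal B$ contains every cluster of $\mathcal O$ outside $S^+$, and these cover all but at most $h\delta n$ points. Since $n\le hk$, we have $\big||\mathcal B|-k\big|\le h^2\delta k\le\varepsilon k$. □

**Proposition 6.** *If $b$ is large enough in terms of $\varepsilon$, $M$ and $d$, then $W(\mathcal A)\le(1+\varepsilon)\mathrm{OPT}_k$.*

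*Proof.* Take the parts of Lemma 5. We first merge some of them so that each replacement is admissible on its own. The differences $\Delta_i=|\mathcal B_i|-|\mathcal A_i|$ lie in $[-T,T]$, where $T=ht$.

As long as a positive value $a$ and a negative value $-a'$ both occur at least $T$ times, merge $a'$ parts of the first kind with $a$ parts of the second. This creates a part with difference 0. Afterwards one sign, say the negative one, occurs fewer than $T^2$ times; the other case is symmetric. Merge all negative parts, and add positive parts one at a time until the difference is non-negative or none is left. At most $T^3$ parts are added.

Now each part has at most $b:=2tT^3$ clusters, and all non-zero differences have the same sign. Thus $|\mathcal A|+\Delta_i$ lies between $|\mathcal A|$ and $|\mathcal B|$, and replacing $\mathcal A_i$ by $\mathcal B_i$ keeps the clustering admissible. Since the algorithm has stopped, $W(\mathcal A_i)\le W(\mathcal B_i)$ for all $i$. Summing and using Lemma 5, we get $(1-\varepsilon/3)W(\mathcal A)\le(1+\varepsilon/3)W(\mathcal O)$, which implies the claim. □

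**Theorem 7.** *Fix $d$, $\varepsilon>0$ and a finite set $M$ with $\gcd M=1$. Given an instance of $M$-RSC-$d$, one can compute in polynomial time an $M$-clustering of weight at most $(1+\varepsilon)\mathrm{OPT}_k$ having between $(1-\varepsilon)k$ and $(1+\varepsilon)k$ clusters. Moreover, $M$-FSC-$d$ has a PTAS.*

*Proof.* Suppose first that the coordinates are polynomially bounded integers. By (1), all weights are polynomially bounded multiples of $1/h!$. The algorithm then makes polynomially many iterations, each taking time $n^{O(b)}$, and Proposition 6 applies.

In general, let $D$ be the largest coordinate difference between two points in the same cluster of $\mathcal O$. We try all $O(n^2)$ candidates for $D$ and keep the lightest result. The case $D=0$ is trivial. Otherwise (2) gives $D^2/2\le\mathrm{OPT}_k\le dnD^2$.

Along each axis, shorten to $4dnD$ every longer gap between consecutive coordinate values. This preserves $W(\mathcal O)$. Conversely, a clustering of the new set with weight at most $2\,\mathrm{OPT}_k$ has no cluster across a shortened gap, so it has the same weight in the original set.

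Next put $\sigma=\varepsilon D/(4dn^2)$. Round all coordinates down to multiples of $n\sigma$, and add $i\sigma$ to the first coordinate of the $i$-th point, for $0\le i<n$. The points are now distinct. After a translation and a division by $\sigma$, their coordinates are polynomially bounded integers. Each point has moved by at most $2dn\sigma$, so by (3) the square root of the weight of any clustering has changed by at most $\varepsilon\sqrt{\mathrm{OPT}_k}$. For small $\varepsilon$ the result has weight $(1+O(\varepsilon))\mathrm{OPT}_k$ in the original set, and it remains to rescale $\varepsilon$.

For $M$-FSC-$d$, run this procedure for every feasible $k$. □

## 5 Hardness when all sizes are at least 3

Now let $m\ge3$. We reduce from 3-Dimensional Matching (3DM). An instance consists of disjoint sets $U,Y,Z$ of size $q$ and a family of triples in $U\times Y\times Z$. A *matching* is a set of disjoint triples, and it is *perfect* if it has $q$ of them. We assume that each element occurs in some triple, and we use two known results.

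- Deciding whether a perfect matching exists is NP-complete even if the incidence graph of elements and triples is planar and each element occurs in two or three triples [10].
- There are constants $\kappa$ and $\beta>0$ such that, when each element occurs in at most $\kappa$ triples, it is NP-hard to distinguish instances having a perfect matching from those whose matchings all have at most $(1-\beta)q$ triples [20] (see also [15]).

The two reductions share one gadget. They produce multisets, and coincident points are separated at the end.

**1) Selectors and connectors**

Fix finitely many distinct rational unit vectors $e_i$, rational unit vectors $w_i\perp e_i$, and a large integer constant $R$.

For each $u\in U$ we build a *selector*. Its *core* consists of $m-2$ copies of a point $o_u$. Each triple $(u,y,z)$ is given its own direction $e_i$ and two *terminals* $o_u+Re_i\pm w_i$, one belonging to $y$ and the other to $z$.

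For each $v\in Y\cup Z$ we build a multiset $X_v$, called a *connector*, which includes the terminals belonging to $v$. The instance $X$ consists of all cores and connectors. Both constructions will satisfy these conditions:

a) distinct cores are at distance at least $4hR$;

b) apart from the terminals of selector $u$, all connector points are at distance at least $R+1$ from $o_u$;

c) distinct connectors are at distance at least 2.

A clustering *selects* the triple $(u,y,z)$ if one of its clusters consists of the core of $u$ and the two terminals of this triple. By (1), such a cluster has weight

$$\omega=\frac{2(m-2)(R^2+1)+4}{m}\le2(R^2+1).$$

A core is *bad* if none of its triples is selected.

Each connector point $x$ will receive a *price* $\pi(x)\in[0,1]$, with a common value $\pi_0$ for all terminals. Prices of sets are defined by summation. We put

$$\lambda=q\omega-2q\pi_0+\sum_{v\in Y\cup Z}\pi(X_v).$$

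**Lemma 8.** *Let $R$ be large enough in terms of $h$ and the vectors $e_i$. Then an $M$-clustering of $X$ with $j$ bad cores has weight at least*

$$\lambda+j+\sum_A\big(W(A)-\pi(A)\big),$$

*where the sum runs over the clusters that meet no core.*

*Proof.* Share the weight of each cluster equally among the cores it meets. A core that is not bad receives $\omega$. We claim that a bad core receives at least $\omega+R/h$.

If one of its clusters meets another core, then by a) and (2) its share is at least $8hR^2$, which suffices. Otherwise, let its clusters have sizes $s_i\ge m$ and contain $a_i$ of its points, where $\sum a_i=m-2$. All their other points are at squared distance at least $R^2+1$ from the core. By (1), the share is at least

$$(R^2+1)\sum_i a_i\,(1-a_i/s_i).$$

Each factor $1-a_i/s_i$ is at least $2/m+1/h^2$, unless $a_i=m-2$ and $s_i=m$. Outside that case the share is at least $\omega-2+R^2/h^2$, which suffices.

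In the remaining case the core of $u$ forms a cluster with two points $x,x'$, of weight

$$\frac{(m-2)\big(\|x-o_u\|^2+\|x'-o_u\|^2\big)+\|x-x'\|^2}{m}.$$

If $x$ or $x'$ is not a terminal of this selector, b) shows that the weight is at least $\omega+(2R-4)/m$. If they are terminals in different directions $e_i$ and $e_{i'}$, then $\|x-x'\|\ge R\|e_i-e_{i'}\|-2$, and the weight exceeds $\omega$ by $\Omega(R^2)$. This proves the claim.

The clusters meeting a bad core contain at most $h^2$ connector points. Hence the clusters meeting no core have total price at least $\sum_v\pi(X_v)-2q\pi_0-jh^2$. The lemma follows if $R/h\ge h^2+1$. □

**2) Connectors in the plane**

Start from a planar instance. Its incidence graph has degree at most 3, so a planar orthogonal grid drawing of polynomial size can be computed in polynomial time [24]. Choose $R$ odd and expand the drawing by a factor $8hR$. Let $o_u$ be the position of $u$, and let the $e_i$ be the four axis directions.

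Consider a triple $\theta=(u,y,z)$, and give it the direction in which the edge $u\theta$ leaves $u$. Its terminals lie on the two sides of this edge. From each terminal draw a grid path that follows the edge towards $\theta$ at distance 1. At $\theta$ the two paths part: each follows, again at distance 1, the next edge on its own side. Four units before reaching the end $v\in\{y,z\}$ of that edge, the path steps onto the edge and continues to $v$. Its terminal belongs to $v$.

The paths ending at $v$ form a tree whose legs meet only at $v$. Call a grid point *even* or *odd* according to the sum of its coordinates. The connector $X_v$ has one point at each even grid point of this tree and $m-1$ points at each odd one. Conditions a), b), c) hold. Since $v$ and the terminals are even, each tree has exactly one more even grid point than odd ones.

Give every connector point the price $(m-1)/m^2$.

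**Lemma 9.** *Let $A$ be a cluster of at least $m$ connector points. Then $W(A)\ge\pi(A)$. Equality holds exactly when $A$ consists of the $m-1$ points at an odd grid point and one point at distance 1 from it.*

*Proof.* Let $s=|A|$, and suppose first that $s=m$. The points are not all coincident, so at least $m-1$ pairs are at distance at least 1. By (1), $W(A)\ge(m-1)/m=\pi(A)$, with equality only in the case described.

If $s>m$, note that $W(A)/(s-1)$ is half the mean squared distance over the pairs in $A$. It is therefore the average of $W(A')/(m-1)$ over the $m$-element subsets $A'$ of $A$. Hence $W(A)\ge(s-1)/m>s(m-1)/m^2$. □

**Theorem 10.** *If $\min M\ge3$, then $M$-FSC-2 is strongly NP-hard.*

*Proof.* By Lemmas 8 and 9, every $M$-clustering has weight at least $\lambda$. If equality holds, no core is bad, and each remaining cluster uses one odd and one even grid point. By c), both lie in the same connector. So each connector gives exactly one terminal to the selected triples, which therefore form a perfect matching.

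Conversely, select the triples of a perfect matching. In each tree, one leg has lost its terminal. On this leg, group every odd grid point with its neighbour towards $v$. On the other legs, group it with its neighbour away from $v$. All clusters have size $m$, and the weight is $\lambda$.

All weights are multiples of $1/h!$ and $\lambda$ is a multiple of $1/m^2$. Thus, without a perfect matching, the optimum exceeds $\lambda$ by at least a positive constant. Since $\lambda$ and $|X|$ are polynomially bounded, (3) lets us separate coincident points on a grid of inverse polynomial spacing while keeping half of this gap. Scaling then gives polynomially bounded integer coordinates. □

**3) Connectors in three dimensions**

Assume in addition that $g\ge2$, and start from an instance with at most $\kappa$ occurrences of each element. Number each of $U,Y,Z$ from 1 to $q$.

Choose $e_1,\dots,e_\kappa$ in the horizontal plane, with distinct first coordinates and positive second coordinates, and let all $w_i$ equal $w=(0,0,1)$. Enlarge $R$ so that the first coordinates of the vectors $Re_i$ differ by at least 2. Put $\rho=R+2$ and $o_u=(4h\rho u,0,0)$. The upper terminal of a triple $(u,y,z)$ belongs to $y$ and the lower one to $z$.

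For a terminal $o_u+Re_i+w$ of $y$, draw a polygonal line as follows. It begins at the *tip* $o_u+(R+1)e_i+w$ and goes to $o_u+\rho e_i+w$. It then rises vertically to height $\rho+2y$, and runs parallel to the second axis until its second coordinate is $2\rho$. The lines of $y$ end on a common parallel to the first axis, and we join their ends by a segment. This gives a tree of length $O(q)$. The trees of $Z$ are built symmetrically below the horizontal plane.

The connector $X_v$ consists of:

- the terminals of $v$;
- the points dropped during a closed walk that traverses the tree of $v$ twice, one at each visit of a vertex and at least one every $\xi$ units, for $O(q/\xi)$ points in all;
- $m-1$ further copies of each tip;
- fewer than $m$ further copies of one tip, so that $|X_v|\equiv1\pmod m$.

Conditions a) and b) are immediate. For c), the initial segments of different terminals are at distance at least 2. On each side of the horizontal plane, the next two segments of different lines have first coordinates differing by at least 2. The final horizontal parts of different trees lie at heights differing by at least 2, and the joining segments are at distance at least $\rho$ from all vertical segments.

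Also, each terminal is at distance at least 2 from the other terminals and at least 1 from all other connector points. Give terminals the price $(m-1)/m$ and all other connector points the price 0. Then $\lambda=\Theta(q)$.

**Lemma 11.** *Every cluster $A$ of connector points with size in $M$ satisfies $W(A)\ge\pi(A)$. If it meets two connectors, then $W(A)\ge\pi(A)+2/h$.*

*Proof.* Let $A$ have $s\ge m$ points, $i$ of which are terminals. By (1),

$$W(A)\ge\frac{i(s-i)+2i(i-1)}{s}=i\,\frac{s-1}{s}+\frac{i(i-1)}{s}\ge\pi(A)+\frac{i(i-1)}h .$$

This proves the first claim, and the second for $i\ge2$. If $i\le1$, a pair from different connectors has squared distance at least 4 but was counted as at most 1. This adds at least $3/h$. □

**Theorem 12.** *If $\min M\ge3$ and $\gcd M\ge2$, then $M$-FSC-3 is APX-hard.*

*Proof.* Suppose there is a perfect matching, and select its triples. Cluster each other terminal with the $m-1$ further copies of its tip. These clusters have total weight $\lambda$. The number of points left in each connector is a multiple of $m$, and they include all the dropped points. Order them along the walk and form groups of $m$ consecutive points. Each group has diameter at most $m\xi$, so by (2) all groups together weigh $O(q^2\xi)$. For a suitable $\xi=\Theta(q^{-2})$, the instance has polynomial size and the optimum is at most $\lambda+1$.

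Suppose now that all matchings have at most $(1-\beta)q$ triples. Take any $M$-clustering. Let it have $j$ bad cores, and $j'$ clusters that meet no core and at least two connectors. By Lemmas 8 and 11, its weight is at least $\lambda+j+2j'/h$.

All cluster sizes are multiples of $g\ge2$, whereas $|X_v|\equiv1\pmod g$. So every connector meets a cluster not contained in it. The clusters at bad cores and the $j'$ clusters above meet at most $f=h^2j+hj'$ connectors. Every other element of $Y\cup Z$ lies in a selected triple.

Thus the $q-j$ selected triples, whose elements in $U$ are distinct, cover at least $2q-f$ elements of $Y\cup Z$. At most $f$ of their incidences with $Y\cup Z$ are repetitions, and deleting at most $f$ triples leaves a matching. Consequently

$$\beta q\le j+f\le(h^2+1)(j+2j'/h),$$

and the weight is at least $\lambda+\beta q/(h^2+1)$.

As $\lambda=\Theta(q)$, for large $q$ the two cases differ by a constant factor greater than 1. By (3), such a gap survives when coincident points are separated by inverse polynomial displacements. □

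This theorem bears on [3, Theorem 1.2], which states a quasi-polynomial approximation scheme for uniformly capacitated clustering in doubling metrics, for any power $p$ of the distance. Our instances for $M=\{3\}$ are capacitated instances with capacity 3 and $k=n/3$, the centroids of all triples of points serving as candidate centres. So that statement cannot hold for $p=2$ unless NP has randomized quasi-polynomial algorithms. The case $p=1$ is not affected.

**4) The classification**

Theorems 1, 7, 10 and 12, together with the reduction to finite sets in Section 2, give the main result.

**Theorem 13.** *Fix $d\ge3$ and a non-empty set $M$ of positive integers, finite or infinite. Then $M$-FSC-$d$ is*

*i) solvable in polynomial time, if $\min M\le2$;*

*ii) strongly NP-hard and approximable by a PTAS, if $\min M\ge3$ and $\gcd M=1$;*

*iii) APX-hard, if $\min M\ge3$ and $\gcd M\ge2$.*

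*Statements i) and ii) also hold for $d=2$.*

Finally we return to a prescribed number of clusters, and show that the deviation allowed in Theorem 7 is nearly necessary.

**Corollary 14.** *Let $M$ be finite with $\max M\ge3$. Then $M$-RSC-2 is strongly NP-hard. Moreover, there is $\gamma>0$ such that, for every fixed $0<\eta<1$, the following task is NP-hard: given an instance of $M$-RSC-3, find an $M$-clustering with at most $k+k^{1-\eta}$ clusters and weight at most $(1+\gamma)\mathrm{OPT}_k$.*

*Proof.* If $k=n/h$, all clusters have size $h$. The first claim therefore follows from Theorem 10 applied to $\{h\}$.

Theorem 12 applied to $\{h\}$ gives a constant $0<\gamma\le1/8$ and instances with $hk_0$ points for which it is NP-hard to distinguish optimum at most $\alpha$ from optimum at least $(1+4\gamma)\alpha$, where $\alpha$ is given. Take $N$ copies of such an instance, so far apart that a cluster meeting two copies weighs more than $2N\alpha$. Put $k=Nk_0$, and choose $N$ polynomial in $k_0$ with $hk^{1-\eta}\le\gamma N$.

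In the first case $\mathrm{OPT}_k\le N\alpha$. In the second case, consider an $M$-clustering with at most $k+k^{1-\eta}$ clusters, none of which meets two copies. It satisfies $\sum_A(h-|A|)\le hk^{1-\eta}\le\gamma N$. So at least $(1-\gamma)N$ copies contain only clusters of size $h$, and the weight is at least $(1-\gamma)(1+4\gamma)N\alpha>(1+\gamma)N\alpha$. □

## 6 Conclusions

With a free number of clusters and fixed dimension $d\ge3$, two numbers, $\min M$ and $\gcd M$, determine whether sum-of-squares clustering is polynomial, NP-hard with a PTAS, or APX-hard. With a prescribed number of clusters and finite $M$, Corollary 14 and the matching algorithms recalled in [12] show that the planar problem is polynomial exactly when $\max M\le2$, unless P = NP.

Some cases are not settled here. The wires of Theorem 12 need three dimensions, and our results do not decide the approximability in the plane when $\min M\ge3$ and $\gcd M\ge2$.

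For finite $M$, $d\ge3$ and a tolerance of $\varepsilon k$ clusters, Theorem 7 gives a scheme when $\gcd M=1$. The proof of Theorem 12, with $k=n/m$, excludes one when $\gcd M\ge2$ and $2\notin M$, unless P = NP. This leaves the sets of even numbers that contain 2 and a larger element, such as $\{2,4\}$.

Finally, Sections 4 and 5 rely on squared Euclidean distances. It would be interesting to know the corresponding classification for the other $\ell_p$-norms.
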